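# The Price of Missing Indices in Domain Alignment under Gradual Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Koç et al. (2026) bound the target risk by a Wasserstein regularized risk when gradually shifting domains are pooled without their indices, and they add importance weights to ease its minimization. We ask how much easier this problem can be made. We study binary classification in $\mathbb R^d$ when one halfspace separates all domains with unit margin and examples move by at most $1/10$ per step. The domains are observed in $J$ consecutive pools, within each of which an example travels a distance of at most $L$.

For $L$ between a large constant and $d^{1/3}$, every statistical query algorithm with target risk below $1/4$ needs $\exp(d^{1/3})$ queries or precision $d^{-\Omega(L)}$. This holds even for queries on minibatches of size $d^{1/3}$. Conversely, for inputs of polynomially bounded norm, and with no further tail assumption, a convex relaxation attains risk $\delta$ at cost $F(J,L,\delta)\,d^{O(L\log 2L)}$, with $F$ independent of $d$. The exponent of $d$ is thus set by the length of an unindexed stretch, and it is an absolute constant when all indices are known. For one pool whose examples spend bounded time near the decision boundary, the exponent at fixed accuracy is $\Theta(L)$.

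## 1. Introduction

Domain alignment methods minimize the source risk together with a distance between the source and target outputs of a model. Their success requires two things. A small objective must imply a small target risk, and the optimizer must find a small objective.

Koç et al. (2026) establish the first property under *gradual shift* (GS) and *probabilistic margin* (PM) assumptions. In their setting, the intermediate domains arrive mixed into one unlabeled distribution. This separates it from the model of Kumar et al. (2020), in which every example carries the index of its domain. For the second property, they reweight the source and obtain an unbalanced optimal transport objective that is often easier to optimize in experiments. They leave open how to estimate the coefficient $\lambda$ of their bound without target labels.

We show that the missing indices limit how far this program can go. We construct shifts on which the alignment objective controls the target risk of every Lipschitz classifier, has minimum zero, and generalizes from polynomially many samples. Nevertheless, beating chance by a constant in the statistical query model costs $d^{\Omega(L)}$, where $L$ is the length of the shift in units of the margin (Theorem 4.1). The bound does not depend on the weights, regularizer or architecture. It also applies to estimating $\lambda$ (Corollary 4.1).

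We then show that this is the right obstruction for halfspaces with a margin. A convex upper bound on the target risk matches the exponent up to a logarithm, and up to a constant on a class containing the hard instances (Theorem 5.1). If coarse time stamps cut the shift into pools, the exponent depends only on the length of one pool (Theorem 5.2). In particular, revealing all indices lowers it to an absolute constant.

**Notation.** Labels lie in $\{\pm1\}$. We identify the simplex over the labels with $[-1,1]$ and use the metric loss $\ell(a,b)=|a-b|/2$. The source and target distributions are $p$ and $q$, their input marginals are $p_{\rm x}$ and $q_{\rm x}$, and the risks of a classifier $f$ are $\epsilon_p(f)$ and $\epsilon_q(f)$. Norms are Euclidean unless marked otherwise. We write $a_+=\max\{a,0\}$, $\operatorname{clip}$ for projection onto $[-1,1]$, and $[\![\cdot]\!]$ for an indicator.

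## 2. Background and Related Work

### 2.1. Weighted Wasserstein Regularized Risk

For normalized importance weights $w$, let $p^w$ be the reweighted source. The objective $\mathrm W^2\mathrm R^2$ of Koç et al. (2026) is
$$\mathcal L_\lambda(f,w)=\epsilon_{p^w}(f)+\lambda W_{1,\ell}(f_\sharp p^w_{\rm x},f_\sharp q_{\rm x}).$$
Its unweighted version is $\mathcal R_\lambda(f)=\mathcal L_\lambda(f,1)$. With equal label marginals, their Theorem 3.1 gives $\epsilon_q(f)\le\mathcal R_\lambda(f)$, where $\lambda$ depends on the GS and PM parameters of the outputs of $f$. Their implementation adds $\epsilon_p(f)$ to a regularized form of $\mathcal L_1$ and works on minibatches.

### 2.2. Statistical Queries

A *query of batch size $b$* is a $[-1,1]$-valued function of $b$ independent examples, each drawn from an observed distribution of the learner's choice. An oracle returns its expectation up to an adversarial error of at most $\tau$, the *tolerance* (Kearns, 1998; Feldman & Ghazi, 2017). For example, one can query any coordinate of the expected clipped gradient of a minibatch transport loss.

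The *cost* of an algorithm is the larger of its number of queries and $1/\tau$. Our algorithms use $b=1$ and the following standard fact.

**Fact 2.1** (see Feldman, Guzmán & Vempala, 2017). Let $K\subset\mathbb R^N$ be compact and convex with diameter at most $D$. Let $\Phi$ be a sum of boundedly many expectations, over observed distributions, of convex $G$-Lipschitz functions on $K$. Projected subgradient descent minimizes $\Phi$ to accuracy $\zeta$ with cost and number of iterations $\operatorname{poly}(N,D,G,1/\zeta)$.

The projections and subgradients below are semidefinite programs and eigenvector computations, which we treat as exact. Queries can be answered from fresh samples. Our cost upper bounds therefore also bound time and sample size, with success probability $0.99$.

### 2.3. Related Work

**Gradual shift.** Kumar et al. (2020) and Wang et al. (2022) give statistical guarantees for self-training with indices. Chen & Chao (2021) recover an ordering of pooled data empirically. Wu et al. (2019) and Koç et al. (2025, 2026) justify alignment under connectedness or gradual shift, provided that the objective has been made small. These works do not determine the computational value of the indices.

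**Hardness under shift.** Lower bounds are known for arbitrary shifts when the learner may abstain (Klivans et al., 2026; Diakonikolas et al., 2026), and for drifting halfspaces with noisy labels (Ma et al., 2026). They do not cover an unlabeled target that is joined to the source by short paths.

**Techniques.** Our lower bound uses the hidden direction method of Diakonikolas et al. (2017) and the correlation argument of Feldman, Grigorescu et al. (2017). Hidden margins appear in Bubeck et al. (2019), and moment matching by duality appears in Diakonikolas et al. (2021). The additional task here is to realize such a distribution as the time average of a short path.

Our algorithms use pseudo-expectations (Lasserre, 2001; Barak et al., 2012), a Jackson-type kernel, and the optimality property of log-optimal portfolios (Cover & Thomas, 2006, Chapter 16). Semidefinite relaxations of unlabeled margin constraints go back to De Bie & Cristianini (2003).

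## 3. Assumptions for Pooled Gradual Shift

GS and PM describe the outputs of one classifier, whereas a learning problem needs an assumption on the data. We take the $W_\infty$ steps of Kumar et al. (2020), require a common halfspace, and pool the domains as Koç et al. (2026) do.

**Assumption 3.1** (Pooled Gradual Shift). Let $J,s\ge1$ be integers, $L,B\ge1$, $0<\varepsilon\le1/10$ and $s\varepsilon\le L$. There are a uniform label $Y$, a random path $X_0,\dots,X_{Js}$ in $\mathbb R^d$ with $d\ge2$, and a vector $\|\theta^\star\|\le1$ such that, almost surely and for all $i$,
$$\|X_i-X_{i-1}\|\le\varepsilon,\qquad \|X_i\|\le B,\qquad Y\langle\theta^\star,X_i\rangle\ge1 .$$
The source $p$ is the law of $(X_0,Y)$. The pool $q^j$ is the law of $(X_I,Y)$ for an independent index $I$ uniform on $\{(j-1)s+1,\dots,js\}$. The target is $q=J^{-1}\sum_jq^j$. The learner knows the numerical parameters and observes $p,q^1_{\rm x},\dots,q^J_{\rm x}$.

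The case $J=1$ has no indices, and the case $s=L=1$ has all of them. For $J=1$ we define the *dwell*
$$\kappa=L\,\mathbb E_q\langle\theta^\star,x\rangle^{-2}\le L .$$
It measures the time spent near the boundary, and it is $O(1)$ when the scores are spread evenly over $[1,L]$.

**Analysis.** Under Assumption 3.1, alignment has no statistical obstacle.

**Proposition 3.1.** *For every 1-Lipschitz $f:\mathbb R^d\to[-1,1]$ and all normalized weights $w$,*
$$\epsilon_q(f)\le4\epsilon_p(f)+9JL\,\mathcal L_1(f,w).$$
*Let $f_\theta=\operatorname{clip}\langle\theta,\cdot\rangle$. Then $\mathcal R_\lambda(f_{\theta^\star})=0$. With $\tilde O(dJL/\delta)$ samples, with probability $0.99$, every minimizer of the empirical version of $\epsilon_p(f_\theta)+\mathcal L_1(f_\theta,w)$ over $\|\theta\|\le1$ and $w$ has target risk at most $\delta$.*

The classifier $f_{\theta^\star}$ outputs the label exactly on every domain. It therefore satisfies PM with full margin, and GS with equal weights and zero increment.

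## 4. Limits of Domain Alignment without Indices

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1/2]$, $\varepsilon\le1/10$ and $J\ge1$, and let $L=s\varepsilon$ satisfy $C/\delta\le L\le d^{1/3}$. There is a finite family of shifts satisfying Assumption 3.1 with $B=L\sqrt d$, and with $\kappa\le60/\delta$ if $J=1$, for which the following holds.*

*Consider any randomized algorithm that makes at most $\exp(d^{1/3})$ queries of batch size at most $d^{1/3}$ and tolerance $d^{-c\delta L}$, and that outputs an arbitrary classifier. For some valid oracle, its expected target risk on a uniformly random member of the family is at least $1/2-\delta$.*

*Proof Sketch.* Two visible coordinates lie on a square ring. The source occupies the east and west poles, and most of the target occupies the north and south poles. A hidden sign determines whether the classes turned clockwise or counterclockwise.

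The remaining coordinates look Gaussian. The separating hyperplane tilts into a hidden direction, in which its empty margin does not affect the first $k$ moments. Each example tours the part of the ring on its own side of the hyperplane, and its pauses are chosen so that the time average matches those moments exactly. The tour has length $O(k)$. The complete proof is in Appendix A.2. □

Take $J=1$ and $\delta=1/4$. By Proposition 3.1, no algorithm within this budget can guarantee a 1-Lipschitz $f$ and weights $w$ with $\epsilon_p(f)+\mathcal L_1(f,w)\le1/(40L)$, although the minimum is zero. The same family limits the estimation of $\lambda$.

**Corollary 4.1.** *Let $J=1$ in Theorem 4.1. There is a fixed 1-Lipschitz classifier $f_0$, with zero source risk on the whole family, for which the following holds. Suppose that an algorithm within the stated budget always has probability at least $0.9$ of returning a $\lambda$ with $\epsilon_q(f_0)\le\mathcal R_\lambda(f_0)$. Then, for some valid oracle and some member on which $\lambda=2$ suffices, it returns $\lambda\ge1/(2\delta)$ with probability at least $0.8$.*

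## 5. A Convex Upper Bound on the Target Risk

For $f_\theta$, a zero alignment objective means that source points have the correct margin and that target points avoid the slab $|\langle\theta,x\rangle|<1$. We relax these constraints using a polynomial step $P$ and a polynomial bump $Q$.

**Lemma 5.1.** *For $L\ge1$ and $\eta\in(0,1/4]$, there are an integer $r=O(L\log(1/\eta))$ with $r\ge480L$, an odd polynomial $P$ and an even polynomial $Q$, both of degree at most $r/2$ and with coefficients of size $2^{O(r)}$, such that:*

1. *$|P^{(j+1)}(t)|/j!\le5^jQ(t)$ for all real $t$ and all $j\ge0$.*
2. *$P(t)\ge3/4$ and $Q(t)\le\eta/t^2+(t/6L)^{2r}$ for all $t\ge1$.*

**Definition 5.1.** A *pseudo-expectation of order $r$* is a linear functional $\tilde{\mathbb E}$ on polynomials in $\theta$ of degree at most $2r+2$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}g^2\ge0\quad(\deg g\le r+1),\qquad \tilde{\mathbb E}[(1-\|\theta\|^2)g^2]\ge0\quad(\deg g\le r).$$
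These functionals form a convex set $\mathcal K_r$, which contains evaluation at $\theta^\star$.

Write $t=\langle\theta,x\rangle$, $\mathbf m=(1,t,\theta)^{\otimes r}$ and $\|x\|_{\tilde{\mathbb E}}=(\tilde{\mathbb E}t^{2r})^{1/2r}$. Define the following convex functions of $\tilde{\mathbb E}$:
$$
\begin{aligned}
V(x,y)&=\big(-\lambda_{\min}(\tilde{\mathbb E}[yt\,\mathbf m\mathbf m^{\rm T}])\big)_+,\\
A(x,y)&=V(x,y)+\big(\tfrac34-\tilde{\mathbb E}P(yt)\big)_+,\\
U(x)&=\big(\tilde{\mathbb E}[Q(t)-(t/6L)^{2r}]-\tfrac1{8L}\big)_+ .
\end{aligned}
$$
Our objective is $\Phi(\tilde{\mathbb E})=\mathbb E_pA+2L\,\mathbb E_qU$, which needs no target labels. The associated classifier is
$$
f_{\tilde{\mathbb E}}(x)=\begin{cases}\operatorname{sign}\tilde{\mathbb E}P(t),&\|x\|_{\tilde{\mathbb E}}\le2L,\\ \operatorname{sign}\tilde{\mathbb E}[t^{2r-1}(t^2-L^2)],&\|x\|_{\tilde{\mathbb E}}>2L.\end{cases}
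$$

**Theorem 5.1.** *Under Assumption 3.1 with $J=1$, every $\tilde{\mathbb E}\in\mathcal K_r$ satisfies*
$$\epsilon_q(f_{\tilde{\mathbb E}})\le4\Phi(\tilde{\mathbb E}).$$
*Moreover, $\min\Phi\le2\eta\kappa$, and $\min\Phi=0$ if $\eta\le1/(8L)$. Given an upper bound $\kappa$ on the dwell, target risk $\delta$ is attainable at cost*
$$(dB)^{O(L\log(2+\min\{L,\kappa/\delta\}))}\,\delta^{-O(1)} .$$

*Proof Sketch.* The seminorm $\|\cdot\|_{\tilde{\mathbb E}}$ changes by at most $L$ along a path. Where it is small, the growth of the polynomials is harmless, and $Q$ controls the total change of $\tilde{\mathbb E}P$. Where it is large, the source constraint alone forces an odd moment to have the correct sign. This dichotomy removes any need for a tail assumption. See Appendix A.3. □

**Coarse Time Stamps.** With several pools, we label each one using its predecessor. The exponent of $d$ does not grow with the number of pools.

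**Theorem 5.2.** *Under Assumption 3.1, for $\delta\in(0,1/2]$, a halfspace with target risk at most $\delta$ can be found at cost*
$$F(J,L,\delta)\,(dB)^{O(L\log2L)},\qquad F(J,L,\delta)=(2JL/\delta)^{O(2^JL\log2L)} .$$

*Proof Sketch.* A wrongly labeled point with a large true score can dominate a convex loss. We first compute a log-optimal pseudo-expectation from the source. It labels enough points reliably that the true scores of the rest have moments bounded independently of $d$ and $B$. Errors then propagate between pools with no dependence on $d$ or $B$. See Appendix A.4. □

Combining these theorems with Theorem 4.1 at $\delta=1/4$ gives the price of the missing indices.

**Corollary 5.1.** *Under Assumption 3.1, fix expected target risk $1/10$, $B=d$, $\varepsilon=1/10$ and $s=10L$, with $L$ a sufficiently large integer. Let $a(J,L)$ be the infimum of the exponents $a$ for which cost $O_{J,L}(d^a)$ is attainable as $d\to\infty$, with batch size at most $d^{1/3}$. For absolute constants $c,C>0$ and every $J$,*
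$$cL\le a(J,L)\le CL\log L .$$
*For $J=1$ and dwell at most $240$, the exponent is $\Theta(L)$. If all indices are revealed, it is at most $C$.*

## 6. Conclusion

For halfspaces with a margin, alignment under pooled gradual shift needs few samples. Its statistical query cost, however, has an exponent that grows linearly, up to a logarithm, with the length of an unindexed stretch. Within this model no choice of importance weights removes that growth, while finer time stamps do.

The lower bound concerns statistical queries, and does not cover every algorithm with direct access to samples. The upper bounds require binary labels and a common hard margin, and their constants are far from practical. We leave open whether the logarithm in the general exponent is necessary, and how far the doubly exponential dependence of $F$ on $J$ can be reduced.

## Impact Statement

This work is theoretical. It gives a reason to retain even coarse time stamps with unlabeled data. It also shows that a small alignment loss can conceal a reversal of the labels that is hard to detect.

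# Appendix

## A. Proofs

### A.1. The alignment bound

*Proof of Proposition 3.1.* Let $\psi(x)=(1-|f(x)|)/2=\min_y\ell(f(x),y)$. For all $x,x',y$, we have $\psi(x')\le\ell(f(x'),f(x))+\ell(f(x),y)$. Integrating over a coupling gives $\mathbb E_q\psi\le\mathcal L_1(f,w)$.

Put $a_i=Yf(X_i)$. Then $\Pr(a_0<1/2)\le4\epsilon_p(f)$. Suppose that $a_0\ge1/2$, and that $j$ is the first index with $a_j\le0$. Then $j\ge1/(2\varepsilon)$, and $|a_{j-l}|\le1/2$ for all integers $0\le l<1/(2\varepsilon)$. Hence $\sum_{i\ge1}\psi(X_i)\ge1/(8\varepsilon)$. By Markov's inequality, this has probability at most $8JL\,\mathbb E_q\psi$. On all remaining paths the loss equals $\psi$, so
$$\epsilon_q(f)\le4\epsilon_p(f)+9JL\,\mathbb E_q\psi.\tag{1}$$

Since $f_{\theta^\star}(X_i)=Y$, its population objective is zero. Its empirical objective is also zero, for suitable weights, once both labels occur in the source sample. Every empirical minimizer then has $y\langle\theta,x\rangle\ge1$ on the source sample and $|\langle\theta,x\rangle|\ge1$ on the target sample.

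Halfspaces and slabs have VC dimension $O(d)$. With high probability, a sample of size $\tilde O(d/\alpha)$ therefore meets every such set of mass at least $\alpha$ (Blumer et al., 1989). Take $\alpha=\delta/(18JL)$ and apply (1). □

### A.2. The lower bound

We first remove an interval and the tails from a Gaussian without changing its low moments. Below, $g\sim N(0,1)$.

**Lemma A.1.** *Let $k\ge1$, let $I$ be a possibly empty interval of length at most $1/(12\sqrt k)$, and put $S=I\cup\{u:|u|>4\sqrt k\}$. There is a function $h$ that vanishes on $S$, takes values in $[1/2,3/2]$ elsewhere, and satisfies $\mathbb E[h(g)g^j]=\mathbb Eg^j$ for $0\le j\le k$.*

*Proof.* Let $\Pi$ be a polynomial of degree at most $k$ with Gaussian norm $\|\Pi\|_1=1$. Gaussian hypercontractivity states that $\|\Pi\|_4\le3^{k/2}\|\Pi\|_2$ (O'Donnell, 2014). Together with $\|\Pi\|_2\le\|\Pi\|_1^{1/3}\|\Pi\|_4^{2/3}$, it gives $\|\Pi\|_2\le3^k$. By Cauchy–Schwarz, the tails contribute at most $\sqrt2\,3^ke^{-4k}<1/6$ to $\|\Pi\|_1$.

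In terms of the orthonormal Hermite coefficients $\hat\Pi_j$,
$$\chi(\omega):=\mathbb E[\Pi(g)e^{i\omega g}]=e^{-\omega^2/2}\sum_{j\le k}\hat\Pi_j\frac{(i\omega)^j}{\sqrt{j!}} .$$
Since $\sum_{j\le k}\omega^{2j}/j!\le2^ke^{\omega^2/2}$, we get $|\chi(\omega)|\le\min\{1,5^ke^{-\omega^2/4}\}$. Splitting at $|\omega|=4\sqrt k$ gives $\int|\chi|\le9\sqrt k$. By Fourier inversion, $|\Pi|$ times the Gaussian density is at most $2\sqrt k$. So $I$ also contributes at most $1/6$.

Consequently, every polynomial $\Pi$ of degree at most $k$ satisfies
$$\big|\mathbb E\,\Pi(g)[\![g\in S]\!]\big|\le\tfrac12\,\mathbb E\,|\Pi(g)|[\![g\notin S]\!].$$
By Hahn–Banach and $L^1$–$L^\infty$ duality, there is a function $|h_1|\le1/2$ on $S^c$ with $\mathbb E\,\Pi h_1[\![g\notin S]\!]=\mathbb E\,\Pi[\![g\in S]\!]$ for all these polynomials. Take $h=1+h_1$ on $S^c$. □

**Construction.** Put $n=d-2$, $k=\lfloor\delta L/170000\rfloor$ and $\beta=48\sqrt k$. Taking $C$ large ensures that $k\ge1$ and that $d$ exceeds any required absolute constant. Let $R=m\varepsilon$ be the least multiple of $\varepsilon$ that is at least $768k$.

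Write inputs as $(z,x)\in\mathbb R^2\times\mathbb R^n$. The ring
$$\mathcal V=\{z\in(\varepsilon\mathbb Z)^2:\|z\|_\infty=R\}$$
is a cycle of $8m$ sites. For a sign $\sigma$ and a unit vector $v\in\mathbb R^n$, set
$$a(z)=z_1+\sigma z_2,\qquad\theta^\star=(1,\sigma,v)/\sqrt3 .$$

Apply Lemma A.1 with $I=\emptyset$ to obtain $h$, and with $I_z=\{u:|a(z)+\beta u|<2\}$ to obtain $h_z$. Since $I_{-z}=-I_z$, we may choose $h_{-z}(u)=h_z(-u)$.

Independently draw the label $Y$, two variables $\xi,\xi'$ with density $h$ relative to $N(0,1)$, and a standard Gaussian $G$ on $v^\perp$. *Truncate* $G$ by replacing it with $0$ if $\|G\|>2\sqrt n$, an event of probability at most $e^{-n/2}$. Define
$$c_j=\beta\Big[\Big(\xi'\cos\frac{\pi j}{2m}+\xi\sin\frac{\pi j}{2m}\Big)v+G\Big],\qquad0\le j\le m .$$
Because $\beta|\xi|,\beta|\xi'|\le R/4$, we have $\|c_j-c_{j-1}\|\le\varepsilon$ and $|\langle v,c_j\rangle|\le R/2$.

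The function $a$ increases along both halves of the ring from one corner to the opposite corner. Hence
$$\mathcal A=\{z\in\mathcal V:Y(a(z)+\beta\xi)\ge2\}$$
is an arc, and it contains $YRe_1$ and $\sigma YRe_2$. For $z\in\mathcal A$, round $9h_z(\xi)/h(\xi)\in[3,27]$ to an adjacent integer $N_z$, without bias and using fresh randomness.

The path starts at $(YRe_1,c_0)$ and has four phases.

1. With $z=YRe_1$, it moves $x$ through $c_1,\dots,c_m$.
2. With $x=c_m$, it walks to one end of $\mathcal A$, then to the other end, and then to $\sigma YRe_2$. This visits each site of $\mathcal A$ between one and three times. It adds pauses so that exactly $N_z$ steps are spent at $z$.
3. With $z=\sigma YRe_2$, it moves $x$ through $c_{m-1},\dots,c_0$.
4. It stays at $(\sigma YRe_2,c_0)$ until time $Js$.

The first three phases take at most $2m+27\cdot8m=218m\le\delta s$ steps.

**Lemma A.2.** *The construction has the following properties.*

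1. *It satisfies Assumption 3.1 with $B=L\sqrt d$, and $\kappa\le60/\delta$ if $J=1$.*
2. *Without truncation, every observed distribution has the following form. The law of $z$ does not depend on $(\sigma,v)$. Given $z$, we have $x=\beta(uv+G)$, where $u$ is independent of $G$ and has a density $g_z\le9/4$ relative to $N(0,1)$. This density does not depend on $v$ and matches the first $k$ Gaussian moments. Source labels are $\operatorname{sign}z_1$.*
3. *For fixed $v$, the target risks of any classifier under $\sigma=1$ and $\sigma=-1$ sum to at least $1-\delta$.*

*Proof.* (1) All steps have length at most $\varepsilon$, and all norms are at most $2R+2\beta\sqrt n\le L\sqrt d$. The signed score is at least $2/\sqrt3$ in phase 2, and at least $R/(2\sqrt3)$ otherwise. The values of $a$ lie in $\varepsilon\mathbb Z$, and each is taken at most twice. Therefore
$$\kappa\le27\cdot2\cdot3\sum_{l\ge0}\frac{\varepsilon}{(2+l\varepsilon)^2}+\frac{12L}{R^2}\le100+\frac7\delta\le\frac{60}\delta .$$

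(2) The pair $(\xi,\xi')$ has density at most $9/4$ relative to the planar Gaussian, and matches its moments up to degree $k$. Each unit projection of the pair inherits both properties. This settles the source and phases 1 and 3, in which $z$ is uniform on two opposite poles and independent of $x$.

In phase 2, for each $\xi\notin I_z$, exactly one value of $Y$ puts $z$ in $\mathcal A$. The expected time at $z$, as a measure in $\xi$, thus has density $\frac12\cdot(9h_z/h)\cdot h=\frac92h_z$ relative to $N(0,1)$. Its total mass is $9/2$ at every site.

Given $Y$, the duration of phase 4 is independent of $c_0$, because $c_0$ involves only $\xi'$ and $G$. The expected duration is the same for both labels, because $h_{-z}(u)=h_z(-u)$. In the first pool it is $s-2m-8m\cdot\frac92=s-38m$, and in later pools it is $s$. So phase 4 contributes a fixed multiple of the law of $((\sigma YRe_2,c_0),Y)$. Mixing the phases preserves the stated form.

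(3) Phase 4 has mass at least $1-\delta$. Its input law is the same for both signs, while its label is $\sigma\operatorname{sign}z_2$. Finally, $\ell(\hat y,1)+\ell(\hat y,-1)=1$ for every $\hat y\in[-1,1]$. □

*Proof of Theorem 4.1.* By Hoeffding's inequality and a union bound over random sign vectors, there are $\lfloor e^{\sqrt n/4}\rfloor$ unit vectors whose pairwise inner products are at most $n^{-1/4}$ in absolute value. The family consists of these $v$ with both signs $\sigma$.

Define *reference* distributions by keeping the law of $z$ and the source label, and drawing $x\sim N(0,\beta^2I)$ independently. They do not depend on $(\sigma,v)$. Write $\mathbb E_0$ for expectation under them.

Fix $\sigma$ and ignore truncation for now. Let $D_v$ be the density of an observed distribution relative to its reference. The Hermite expansion gives
$$\mathbb E_0[D_vD_{v'}]=1+\mathbb E_z\sum_{j>k}\hat g_z(j)^2\langle v,v'\rangle^j,\qquad\mathbb E_0D_v^2\le9/4 .$$
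For $v\ne v'$, the first quantity is within $2n^{-(k+1)/4}$ of $1$. The density $\Lambda_v$ of a batch of size $b\le d^{1/3}$ is a product of $b$ such factors. With $\tau=d^{-k/16}$ and $d$ large, it follows that
$$\mathbb E_0(\Lambda_v-1)^2\le e^b,\qquad|\mathbb E_0(\Lambda_v-1)(\Lambda_{v'}-1)|\le4b\,n^{-(k+1)/4}\le\tau^2/8 .$$

Suppose that the expectation of a query differs from its reference value by more than $\tau/2$ for $M$ of the vectors. Sum these differences with their signs and apply Cauchy–Schwarz:
$$M^2\tau^2/4\le Me^b+M^2\tau^2/8 .$$
Hence $M\le8e^b/\tau^2$. Truncation changes an expectation by at most $2be^{-n/2}\le\tau/2$. Choose $c$ so that $d^{-c\delta L}\ge\tau$. The reference value is then a valid answer for all but $16e^b/\tau^2$ vectors, counting both signs.

Let the oracle return the reference value whenever it is valid, and the true value otherwise. Fix the algorithm's coins and consider its run on the reference answers. Over all its queries, at most $\exp(O(d^{1/3}\log d))$ vectors are exceptional. For large $d$, their fraction is at most $e^{-d^{1/3}}\le\min\{\delta,0.1\}$.

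For every other $v$, the algorithm has the same output under both signs. By Lemma A.2(3), its average risk is at least $(1-\delta)^2/2\ge1/2-\delta$. Averaging over the coins completes the proof. □

*Proof of Corollary 4.1.* Take $f_0(z,x)=\operatorname{clip}((z_1+z_2)/R)$, which has zero source risk. In phase 4 its output is uniform on $\{\pm1\}$, as it is on the source. So its Wasserstein term is at most $\delta$.

If $\sigma=-1$, its target risk is at least $1-\delta$, so every valid $\lambda$ is at least $1/(2\delta)$. If $\sigma=1$, then $Yf_0\ge-1/4$ on the whole path. The loss is then at most $2\psi$, and $\mathbb E_q\psi\le\mathcal R_1(f_0)$, so $\lambda=2$ is valid.

By the preceding proof, the outputs under the two signs agree with probability at least $0.9$ over $v$ and the coins. Averaging over $v$ gives the claim. □

### A.3. The convex bound

*Proof of Lemma 5.1.* Choose an odd integer $\nu\in[120L,144L]$ and put $\alpha=\nu/(24L)\in[5,6]$. Let $\mu$ be the least integer with $10(4/9)^\mu\le\eta$, and set $r=4\mu\nu$. With $T_\nu$ the Chebyshev polynomial, define
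$$S(z)=\frac{T_\nu(z/24L)}{\alpha z},\qquad Z=\int_0^{12L}S^{2\mu},\qquad P(z)=\frac1Z\int_0^zS^{2\mu},$$
$$Q(t)=\frac1{2\pi}\int_0^{2\pi}|P'(t+e^{i\phi}/5)|\,d\phi .$$
The polynomial $S$ is even, so $P$ is odd. Parseval's identity gives
$$Q(t)=\frac1Z\sum_j\Big(\frac{(S^\mu)^{(j)}(t)}{5^jj!}\Big)^2,$$
so $Q$ is an even polynomial. Both degrees are at most $2\mu\nu=r/2$. Property 1 is Cauchy's estimate.

For $|u|\le0.51$, we have $T_\nu(u)=\pm\sin(\nu\arcsin u)$ and $|\arcsin'u|\le1.2$. Hence, for $1\le t\le12L$ and complex $z$ with $|z-t|\le1/5$,
$$|S(z)|\le\frac{\cosh(1.2\alpha/5)}{0.8\,\alpha t}\le\frac{\cosh1.44}{4t}\le\frac{0.6}t .$$
For $0<t\le1/10$, the angle $\nu\arcsin(t/24L)$ lies in $[\alpha t,0.72]$. Thus $|S(t)|\ge\sin(\alpha t)/(\alpha t)\ge0.9$, and $Z\ge0.9^{2\mu}/10$. On the discs above, it follows that
$$|P'(z)|\le10\,(2/3t)^{2\mu}\le\eta/t^2 .$$
So $Q(t)\le\eta/t^2$ on $[1,12L]$, and $P(1)\ge P(12L)-\eta\ge3/4$. Since $P$ is nondecreasing, $P\ge3/4$ on $[1,\infty)$.

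For $t\ge12L$, put $\varrho=t/6L\ge2$. The Chebyshev recurrence gives $|T_\nu(u)|\le(2|u|+1)^\nu$, so $|S(z)|\le\varrho^{2\nu}$ when $|z-t|\le1/5$. Thus $Q(t)\le Z^{-1}\varrho^{4\mu\nu}\le\varrho^{2r}$. Finally, the absolute coefficients of $T_\nu$ sum to at most $3^\nu$, which gives the coefficient bounds. □

We next record the rules for pseudo-expectations that we use.

**Lemma A.3.** *Let $\tilde{\mathbb E}\in\mathcal K_r$, and let $\Delta=\langle\theta,e\rangle$ with $\|e\|\le a$ and $a>0$.*

1. *$\tilde{\mathbb E}[(a\pm\Delta)g^2]\ge0$ if $\deg g\le r$. Also, $|\tilde{\mathbb E}[\Delta^jg^2]|\le a^j\tilde{\mathbb E}g^2$ if $j+2\deg g\le2r+2$.*
2. *$\|\cdot\|_{\tilde{\mathbb E}}$ is a seminorm bounded by $\|\cdot\|$, and $\tilde{\mathbb E}\langle\theta,x\rangle^{2r-2}\le\|x\|_{\tilde{\mathbb E}}^{2r-2}$.*

*Proof.* For the first part, multiply the following identities by squares and iterate:
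$$2a(a\pm\Delta)=\|a\theta\pm e\|^2+a^2(1-\|\theta\|^2)+(a^2-\|e\|^2),$$
$$a^2-\Delta^2=(a^2-\|e\|^2)+\|e\|^2(1-\|\theta\|^2)+\sum_{i<j}(e_i\theta_j-e_j\theta_i)^2 .$$

For the second part, the function $x\mapsto\tilde{\mathbb E}\langle\theta,x\rangle^{2r}$ is nonnegative, even and homogeneous. Its Hessian $2r(2r-1)\tilde{\mathbb E}[\langle\theta,x\rangle^{2r-2}\theta\theta^{\rm T}]$ is positive semidefinite. Its $2r$-th root is therefore the gauge of a symmetric convex set, and so a seminorm. The first part bounds it by $\|x\|$.

By Cauchy–Schwarz, the numbers $m_j=\tilde{\mathbb E}\langle\theta,x\rangle^{2j}$ satisfy $m_j^2\le m_{j-1}m_{j+1}$. Since $m_0=1$, the sequence $m_j^{1/j}$ is nondecreasing. □

Part 1 and Cauchy–Schwarz also show that all monomial moments lie in $[-1,1]$. Thus $\mathcal K_r$ has dimension and diameter $d^{O(r)}$. The functions $V,A,U$ are $(dB)^{O(r)}$-Lipschitz in these moments, so Fact 2.1 applies.

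The following lemma handles large scores without using any target data.

**Lemma A.4.** *Let $D\ge1$ and $\|x'-x\|\le D$. If $V(x,y)\le1/2$ and $\|x'\|_{\tilde{\mathbb E}}>2D$, then, with $t'=\langle\theta,x'\rangle$,*
$$y\,\tilde{\mathbb E}[t'^{\,2r-1}(t'^{\,2}-D^2)]>0 .$$

*Proof.* Put $t=\langle\theta,x\rangle$, $u=yt'$ and $g=u^{r-1}(u-D)$. Since $u=yt+\langle\theta,y(x'-x)\rangle$, each of the $r$ factors of $g$ is a linear form in $(1,t,\theta)$ with coefficient norm at most $2D$. So $g$ is a linear form in $\mathbf m$ with coefficient norm at most $(2D)^r$. By Lemma A.3(1) and the definition of $V$,
$$\tilde{\mathbb E}[(u+D)g^2]\ge\tilde{\mathbb E}[ytg^2]\ge-\tfrac12(2D)^{2r}.$$
Now $(u+D)g^2=u^{2r-1}(u^2-D^2)-Du^{2r-2}(u^2-D^2)$. With $N=\|x'\|_{\tilde{\mathbb E}}$, Lemma A.3(2) gives
$$\tilde{\mathbb E}[u^{2r-1}(u^2-D^2)]\ge D(N^{2r}-D^2N^{2r-2})-\tfrac12(2D)^{2r}\ge\big(\tfrac34-\tfrac12\big)(2D)^{2r}>0 .\qquad\square$$

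**Lemma A.5.** *Let $x_0,\dots,x_k$ have steps of length at most $\varepsilon\le1/10$, with $k\varepsilon\le L$. If*
$$A(x_0,y)+2\varepsilon\sum_{j=1}^kU(x_j)\le\tfrac14,\tag{2}$$
*then $f_{\tilde{\mathbb E}}(x_i)=y$ for every $i$.*

*Proof.* If $\|x_i\|_{\tilde{\mathbb E}}>2L$, apply Lemma A.4 with $D=L$. Otherwise, Lemma A.3(2) gives $\|x_j\|_{\tilde{\mathbb E}}\le3L$ for all $j$. Writing $u_j=y\langle\theta,x_j\rangle$, we obtain
$$\tilde{\mathbb E}Q(u_j)\le U(x_j)+\tfrac1{8L}+4^{-r}.$$

By Lemma 5.1(1), the polynomials $5^lQ\pm P^{(l+1)}/l!$ are nonnegative on $\mathbb R$. Being univariate, they are sums of squares, and half their difference is $P^{(l+1)}/l!$. Lemma A.3(1), with $\Delta=u_{j-1}-u_j$, therefore gives
$$\big|\tilde{\mathbb E}[P^{(l+1)}(u_j)\Delta^{l+1}]\big|/l!\le5^l\varepsilon^{l+1}\,\tilde{\mathbb E}Q(u_j)\qquad(l<\deg P).$$
Summing the Taylor expansion and using $5\varepsilon\le1/2$, we get
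$$|\tilde{\mathbb E}P(u_{j-1})-\tilde{\mathbb E}P(u_j)|\le2\varepsilon\,\tilde{\mathbb E}Q(u_j).$$
Telescoping and applying (2),
$$\tilde{\mathbb E}P(u_i)\ge\tfrac34-\tfrac14-2L\big(\tfrac1{8L}+4^{-r}\big)>0 .$$
Since $P$ is odd, $f_{\tilde{\mathbb E}}(x_i)=y$. □

*Proof of Theorem 5.1.* On the random path, the left side of (2) has expectation at most $\Phi$. Lemma A.5 and Markov's inequality give $\epsilon_q(f_{\tilde{\mathbb E}})\le4\Phi$.

For evaluation at $\theta^\star$, we have $A=0$ on the source. On the target, Lemma 5.1(2) gives
$$U(x)\le\big(\eta\langle\theta^\star,x\rangle^{-2}-\tfrac1{8L}\big)_+ .$$
This proves both claims about $\min\Phi$. Finally, take $\eta=\min\{\frac14,\max\{\frac1{8L},\frac\delta{16\kappa}\}\}$, so that $\min\Phi\le\delta/8$. Apply Fact 2.1 with accuracy $\delta/8$. □

### A.4. Several pools

Put $D=JL$ and $t_i=\langle\theta^\star,X_i\rangle$. We first use the source to set aside points with large scores.

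**Lemma A.6.** *Let $\rho\ge1$ be an integer and $\zeta\in(0,1)$. At cost $(dB)^{O(\rho)}\zeta^{-O(1)}$, one can compute a set of "screened" inputs and a label for each of them, with the following properties. There is an event $\mathcal B$ of probability at most $\zeta$ outside which every screened point of the path receives the label $Y$. Moreover, for every $i$,*
$$\mathbb E\big[t_i^{2\rho}\,[\![X_i\text{ is unscreened, or }\mathcal B\text{ occurs}]\!]\big]\le(12D)^{2\rho}.\tag{3}$$

*Proof.* Let $H=1+B^{2\rho}$ and $\alpha=H^{-2}$. With $V$ defined at order $\rho$, minimize the convex function
$$\Psi(\tilde{\mathbb E})=\mathbb E_p\Big[\frac{2H^2}\zeta V(x,y)-\log\big(1+\tilde{\mathbb E}\langle\theta,x\rangle^{2\rho}\big)\Big]$$
over $\mathcal K_\rho$ to accuracy $\alpha$. Call the result $\tilde{\mathbb E}_0$, and write $N$ for its seminorm. Screen the inputs with $N(x)>2D$, and label them by the sign in Lemma A.4.

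Evaluation at $\theta^\star$ has $\Psi\le0$, so $(2H^2/\zeta)\mathbb E_pV\le\log H+\alpha\le H$. The event $\mathcal B=\{V(X_0,Y)>1/2\}$ therefore has probability at most $\zeta/H$. Outside it, Lemma A.4 shows that the screened labels are correct.

Now mix $\tilde{\mathbb E}_0$ with evaluation at $\theta^\star$, giving the latter weight $\alpha$. By convexity, this does not increase the term involving $V$. Approximate optimality then implies
$$\mathbb E\log(1+\alpha(Z-1))\le\alpha,\qquad\text{where }Z=\frac{1+t_0^{2\rho}}{1+N(X_0)^{2\rho}}\in(0,H].$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain $\mathbb EZ\le2+\alpha H^2=3$.

If $X_i$ is unscreened, then $N(X_0)\le3D$. Also, $|t_i|\le|t_0|+D$. The left side of (3) is therefore at most
$$2^{2\rho}\big(3(1+(3D)^{2\rho})+D^{2\rho}\big)+B^{2\rho}\zeta/H\le(12D)^{2\rho}.\qquad\square$$

*Proof of Theorem 5.2.* Use Lemma 5.1, and the definitions that follow it, with $2L$ in place of $L$ and with $\eta=1/(16L)$. Then $r=O(L\log2L)$, and evaluation at $\theta^\star$ has $U=0$ on every domain. Run Lemma A.6 with $\rho=2r+1$ and an accuracy $\zeta$ chosen below.

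Put $q^0=p$. Let $\hat y_0$ be the true source label, and set $e_0=0$. For $j=1,\dots,J$, minimize
$$\Phi_j(\tilde{\mathbb E})=\mathbb E_{q^{j-1}}A(x,\hat y_{j-1}(x))+2L\big(\mathbb E_{q^{j-1}}U+\mathbb E_{q^j}U\big)$$
to accuracy $\zeta$. Let $\hat y_j$ be the screened label on screened inputs, and the resulting $f_{\tilde{\mathbb E}}$ elsewhere. Write $e_j$ for its error on $q^j$.

We first bound $\min\Phi_j$. For evaluation at $\theta^\star$, the function $A$ vanishes on correctly labeled points. On a wrongly labeled point with true score $t$, where $|t|\ge1$, it is at most
$$|t|(2+t^2)^r+1+|P(t)|\le2^{O(r)}|t|^\rho .$$
A label can be wrong only on the event in (3). Cauchy–Schwarz therefore gives
$$\min\Phi_j\le(2D)^{O(r)}\sqrt{e_{j-1}} .$$

Start the path at a uniform index of pool $j-1$, or at index $0$ if $j=1$, and follow it to the end of pool $j$. It takes at most $2s$ steps. With its initial pseudo-label in place of $y$, the left side of (2) has expectation at most $\Phi_j$.

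By Lemma A.5, every point of this path in pool $j$ is labeled correctly unless the initial pseudo-label is wrong, (2) fails, or $\mathcal B$ occurs. Hence, for some $1\le M\le(2D)^{O(r)}$,
$$e_j\le e_{j-1}+4(\min\Phi_j+\zeta)+\zeta\le M(\sqrt{e_{j-1}}+\zeta).$$
Induction gives $e_j\le4M^2\zeta^{2^{-j}}$.

To obtain one halfspace, minimize the average over the pools of $\mathbb E_{q^j}(1-\hat y_j(x)\langle\theta,x\rangle)_+$ on the unit ball, to accuracy $\zeta$. Let $e=\max_je_j$. By (3), the value at $\theta^\star$ is at most $2(12D)^\rho\sqrt e$. After enlarging $M$ if necessary, the target risk of the resulting halfspace is at most
$$e+2(12D)^\rho\sqrt e+\zeta\le M(\sqrt e+\zeta)\le4M^2\zeta^{2^{-J-1}} .$$
Choose $\zeta=(\delta/4M^2)^{2^{J+1}}$. By Fact 2.1, the total cost is $(J/\zeta)^{O(1)}(dB)^{O(r)}$, which is the stated bound. □
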